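\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\med}{med}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{\bf LONG MEMORY REMOVES THE CONTAMINATION BIAS IN CHANGE-POINT MODELS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian two-phase mean and regression models in which a fixed fraction $\tau<1/2$ of the observations is replaced by outliers. The outliers are independent of the clean data. Their values are arbitrary and they may occur in short patches. For independent data such contamination makes consistent estimation impossible. We prove that this remains so for covariances of order $t^{-\alpha}$ with $\alpha>1$, and that it fails for $\alpha<1$. Under long memory the coefficients are estimated at a polynomial rate and every fixed nonzero jump is dated at the rate $1/n$, without knowledge of $\tau$ or of the covariance. In the mean model with $\alpha\le1/2$, the estimators attain the minimax exponents of the uncontaminated problem.
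\end{abstract}

\section{Introduction}
Let a sample follow a linear model with two phases,
\begin{equation}\label{model}
Y_t=X_t\beta_1\one_{t\le[n\pi]}+X_t\beta_2\one_{t>[n\pi]}+\varepsilon_t,\qquad t=1,\dots,n,
\end{equation}
where $\pi\in(0,1)$ and $\beta_1,\beta_2$ lie in a known compact set $\Upsilon\subset\R^d$. In the \emph{mean model}, $d=1$, $X_t=1$ and $\Upsilon$ is an interval. In the \emph{random design model}, $X_t$ is a centred Gaussian row vector. Some pairs $(X_t,Y_t)$ are replaced by outliers, in a proportion that does not tend to zero. We ask whether the parameters can still be recovered.

For independent data they cannot. By Huber's argument \cite{Huber}, two nearby laws become identical after suitable contamination, so every estimator has an asymptotic bias. See Martin et al.\ \cite{MYZ} for regression and Chen et al.\ \cite{CGR} for the general minimax statement. The S-estimators of Rousseeuw and Yohai \cite{RY} keep this bias bounded but do not remove it. Li and Yu \cite{LY} let the law of the outliers vary with time, and show that jumps below a threshold set by the contamination level cannot be located. Consistency is known for more restricted outliers, for instance when the regressors are never corrupted (Diakonikolas et al.\ \cite{DGKPX}). Dependence is also known to identify the components of a hidden Markov mixture, in which each component has a fixed law (Gassiat et al.\ \cite{GCR}).

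Under long memory, estimators have mainly been analysed on clean samples. Beran \cite{Beran} treats M-estimators of location, while Horv\'ath and Kokoszka \cite{HK} and Betken \cite{Betken} date a shift in the mean. Ciuperca \cite{Ciuperca} introduced the S-estimator of model (\ref{model}) with long-memory regressors and errors. That paper pursues two ideas: the estimates should be unaffected by outliers, and long memory may be more favourable than independence.

We prove that both ideas hold in a strong form. A new estimator is needed, because Huber's argument applies to any estimator whose limit depends only on the marginal law of the data. The results are the following.
\begin{itemize}
\item Suppose that the errors of the mean model, or the regressors of the random design model, have long memory. Then there is no contamination bias at any level $\tau<1/2$, even with leverage points. Every fixed nonzero jump is dated to within $O_{\Pp}(1)$ observations.
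\item In the mean model with covariance exponent $\alpha\le1/2$, the levels are estimated at the rate $n^{-\alpha/2+o(1)}$, and a small jump $\Delta$ is dated to within $\Delta^{-2/\alpha+o(1)}$ observations. These exponents cannot be improved even on clean data.
\item If the covariances are $O(t^{-\alpha})$ with $\alpha>1$, then nearby parameters cannot be distinguished at any level $\tau>0$. Dependence alone is therefore not enough.
\end{itemize}

The estimators use rare excursions. Under long memory, $k$ consecutive values all exceed a high level $A$ with probability about $\exp(-cA^2k^\alpha)$. To imitate this, the outliers must form a local majority, which has probability exponentially small in the length of the stretch. We select excursions using only the absolute values of the data, so the outliers affect upward and downward excursions in exactly the same way. They can change the apparent direction only if the excursion is split between the two signs. Long memory makes split excursions rarer by a power of $n$.

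The role of the equilibrium measure in Gaussian excursions is known from Adler et al.\ \cite{AMS} and Feldheim et al.\ \cite{FFM}. The rarity of split excursions is analogous to Dyson's phase transition for long-range Ising chains \cite{Dyson}. Our regression estimator is a grouping estimator in the sense of Wald \cite{Wald}. The short-memory result applies Huber's construction to each term of a cluster expansion, with the classical bound by trees \cite{Brydges}.

Section 2 gives the assumptions and defines the estimators. The results are stated in Section 3 and proved in Section 4. The lemmas on which they rest are in Section 5.

\section{Notation and assumptions}
We use the replacement model of Martin and Yohai \cite{MY}, without stationarity. There are a random set $O\subset\{1,\dots,n\}$ and values $W=(W_t)_{t\in O}$. We observe $(X_t^*,Y_t^*)$, which equals $(X_t,Y_t)$ for $t\notin O$ and $W_t$ for $t\in O$. In the mean model only $Y^*_t$ is recorded.

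\medskip\noindent
{\bf (C)} $(O,W)$ is independent of the clean sample, and for every interval of integers $I$,
$$\Pp\big[\,|O\cap I|>\tau|I|\,\big]\le\exp(1-|I|/\ell_0).$$

The class of these contaminations is denoted by $\mathcal C(\tau,\ell_0)$. By Hoeffding's inequality, for large $\ell_0$ it contains Huber's model at any given level below $\tau$, with outlier laws that vary arbitrarily in time as in \cite{LY}. The values $W_t$ may depend on one another and on $O$, and may have long memory themselves.

The long-memory assumptions are as follows.

\medskip\noindent
{\bf (A1)} $X_t$ is centred stationary Gaussian, with spectral density matrix bounded below by a positive multiple of the identity. Put $\Gamma_{ij}(t)=\E[X_{0i}X_{tj}]$. Each $\gamma_i=\Gamma_{ii}$ is regularly varying with index $-\theta_i\in(-1,0)$, and
$$\Gamma_{ij}(t)\big/\sqrt{\gamma_i(t)\gamma_j(t)}\longrightarrow G_{ij},\qquad |t|\to\infty,$$
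where $G$ is invertible and $G_{ij}=0$ unless $\theta_i=\theta_j$.

\smallskip\noindent
{\bf (A2)} $\varepsilon_t$ is centred stationary Gaussian with covariance $\gamma(t)\sim t^{-\alpha}L(t)$, where $\alpha\in(0,1)$ and $L$ is positive, continuous and slowly varying. Its spectral density satisfies $f(\omega)\ge c|\omega|^{\alpha-1}L(1/|\omega|)$ at all nonzero frequencies.

\smallskip\noindent
{\bf (A3)} The sequence $(\varepsilon_t)$ is independent of $(X_t)$. Its terms are centred Gaussian with bounded variances, and their dependence is arbitrary.

\medskip
Assumption (A2) holds for fractional Gaussian noise with Hurst index $1-\alpha/2$. Assumption (A1) holds for independent coordinates of this type. It also holds for their invertible linear transforms when they share one covariance function.

For short memory, put $\zeta_t=\varepsilon_t$ in the mean model and $\zeta_t=(X_t,\varepsilon_t)$ in the random design model.

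\medskip\noindent
{\bf (S)} $\zeta_t$ is centred stationary Gaussian, with spectral density matrix bounded below by a positive multiple of the identity. Its covariances are $O(|t|^{-\alpha})$ for some $\alpha>1$.

\medskip\noindent
This covers all stationary invertible ARMA processes with nondegenerate Gaussian innovations.

\medskip
\emph{Blocks.} Let $\ell$ and $R$ be the smallest odd integers exceeding $\log n\log\log n$ and $\log\log n$, and put $k=R\ell$. Cut the sample into $[n/k]$ consecutive blocks of length $k$ and discard the remainder. Cut each block into sub-blocks $I_1,\dots,I_R$ of length $\ell$. For $y\in\R^k$ and $A>0$, with $\sign(0)=1$, define
$$T(y)=\min_{i\le R}\ \med_{t\in I_i}|y_t|,\qquad \sigma_i(y)=\sign\Big(\med_{t\in I_i}y_t\Big),\qquad V(y)=\sign\sum_{i\le R}\sigma_i(y),$$
$$F_A(y)=V(y)\one_{T(y)\ge A}.$$
The median of the absolute residuals is the scale minimized by the simplest S-estimator. Here we retain the blocks where this scale is exceptionally \emph{large} throughout, and record their sign. The \emph{level} $\hat A$ of an observed scalar series is the integer part of the $\lceil\sqrt n\rceil$-th largest value of $T$ over its blocks.

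\emph{One phase, mean model.} Let $\hat A$ be the level of $Y^*$, let $Y^{(j)}$ be its $j$-th block, and put
$$\Psi(b)=\sum_jF_{\hat A}(Y^{(j)}-b).$$
Bisect $\Upsilon$ a total of $\lceil\log_2n\rceil$ times. At each step keep the closed right half if $\Psi$ is positive at the midpoint, and the closed left half otherwise. The estimator $\tilde\beta$ is the midpoint of the last interval.

\emph{One phase, random design.} Let $\hat A_i$ be the level of the $i$-th coordinate of $X^*$, and let $F_{ij}$ be the value of $F_{\hat A_i}$ on the $j$-th block of this coordinate. For $t$ in block $j$ put $Q_t=(F_{1j},\dots,F_{dj})^T$. With $\chi_t=\one_{\|(X_t^*,Y_t^*)\|\le\log n}$, define
\begin{equation}\label{iv}
\hat M=\sum_t\chi_tQ_tX_t^*,\qquad \tilde\beta=\hat M^{-1}\sum_t\chi_tQ_tY_t^*.
\end{equation}
In both models we put $\tilde\beta=0$ when it is undefined.

\emph{Two phases.} For an interval $I$, let $\tilde\beta(I)$ be the above estimator computed from the observations in $I$, with $n$ replaced by $|I|$. Let $h_0$ be the largest power of two not exceeding $n/\log n$, and put
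$$\hat\beta_1=\tilde\beta((0,h_0]),\qquad\hat\beta_2=\tilde\beta((n-h_0,n]).$$
Call $I$ \emph{late} if $\tilde\beta(I)$ is strictly closer to $\hat\beta_2$ than to $\hat\beta_1$. Start with the list of all intervals $((i-1)h_0,ih_0]\subset(0,n]$, and repeat two steps.
\begin{itemize}
\item Pick the first late interval of the list, or the last interval if none is late.
\item Keep it together with its predecessor in the list, if there is one. Halve the kept intervals to form the next list.
\end{itemize}
Stop when the picked interval has length one. Let $\hat t$ be its right end, and put $\hat\pi=\hat t/n$.

None of these estimators uses $\tau$, $\ell_0$ or the covariances. Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on the law of $(X,\varepsilon)$, on $\Upsilon,\tau,\ell_0$ and on fixed exponents. They do not depend on $n$, on $(\beta_1,\beta_2,\pi)$ or on the contamination within $\mathcal C(\tau,\ell_0)$.

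\section{Asymptotic behaviour}
For $\alpha\in(0,1)$ put
$$\kappa(\alpha)=\frac{4(1-\alpha)(2-\alpha)}{9-4(1-\alpha)(2-\alpha)},\qquad r(\alpha)=\frac12\min\{\alpha,\kappa(\alpha)\}.$$
The function $\kappa$ is decreasing and $\kappa(1/2)=1/2$. Hence $0<r(\alpha)\le1/4$, and $r(\alpha)=\alpha/2$ for $\alpha\le1/2$.

We begin with a single phase, $\beta_1=\beta_2=\beta$.

\begin{theorem}\label{T1}
In the mean model, assume (A2) and (C) with $\tau<1/2$. For every $0<r<r(\alpha)$,
$$\Pp\big[|\tilde\beta-\beta|>n^{-r}\big]\le Cn^{-c}.$$
\end{theorem}

\begin{theorem}\label{T2}
In the random design model, assume (A1), (A3) and (C) with $\tau<1/2$. For every $0<r<\min_ir(\theta_i)$,
$$\Pp\big[\|\tilde\beta-\beta\|>n^{-r}\big]\le Cn^{-c}.$$
\end{theorem}

For two phases, write $t^0=[n\pi]$ and $\Delta=\|\beta_1-\beta_2\|$.

\begin{theorem}\label{T3}
Let the assumptions and $r$ be as in Theorem \ref{T1} or Theorem \ref{T2}. Suppose that $\Delta>0$ and $n/\log n\le t^0\le n-n/\log n$. Then
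$$\Pp\Big[\max_{i=1,2}\|\hat\beta_i-\beta_i\|>n^{-r}\Big]\le Cn^{-c},$$
and, for $C\Delta^{-1/r}\le x\le n/\log n$,
$$\Pp\big[|\hat t-t^0|>x\big]\le Cx^{-c}.$$
In particular, $\hat\pi-\pi=O_{\Pp}(1/n)$ for every fixed nonzero jump, uniformly over $\mathcal C(\tau,\ell_0)$.
\end{theorem}

\begin{remark}\rm
The law of the sample depends on $\pi$ only through $[n\pi]$, so the order $1/n$ is the best possible. For the same reason, the faster rate stated in \cite[Theorem 3.4]{Ciuperca} cannot hold uniformly in $\pi$. No result of that paper is used here.
\end{remark}

\begin{corollary}\label{C1}
In the mean model, assume (A2) with $\alpha\le1/2$. For every $\tau<1/2$, the minimax rate in probability over $\mathcal C(\tau,\ell_0)$ is $n^{-\alpha/2+o(1)}$ for $\beta_1$ and $\beta_2$. For $t^0$ it is $\Delta^{-2/\alpha+o(1)}$, as $n\to\infty$ and then $\Delta\to0$. The exponents are the same when there are no outliers and the covariance is known.
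\end{corollary}

The next theorem shows that these results have no counterpart under short memory.

\begin{theorem}\label{T4}
In either model, assume (S), and let $\tau\in(0,1)$. There exist $\delta_0>0$ and $\ell_0$, not depending on $n$, with the following property. Let $(\beta_1,\beta_2,\pi)$ and $(\beta_1',\beta_2',\pi')$ be parameters whose four coefficient vectors lie within $\delta_0$ of one another. Then there are two contaminations in $\mathcal C(\tau,\ell_0)$, one for each parameter, under which the observed samples have exactly the same law.
\end{theorem}

Thus, under (S), no estimator of the coefficients is uniformly consistent. A jump smaller than $\delta_0$ can be neither detected nor dated, whatever the sample size.

\medskip\noindent
{\bf Example.} In the mean model let
$$\gamma(t)=(1+|t|)^{-\alpha}=c_\alpha\int_0^\infty x^{\alpha-1}e^{-x}e^{-x|t|}\,dx.$$
For bounded $x$, the spectral density of $e^{-x|t|}$ is at least $cx/(x^2+\omega^2)$. Integrating over $[|\omega|,2|\omega|]$ and over $[1,2]$ gives $f(\omega)\ge c\max(|\omega|^{\alpha-1},1)$. So (A2) holds for $\alpha<1$ and (S) holds for $\alpha>1$. For $\alpha<1$, a contamination level of $49\%$ causes no asymptotic bias. For $\alpha>1$, every positive level rules out uniform consistency.

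\begin{remark}\rm
The limit $1/2$ cannot be raised. Take the odd observations from a sample with parameter $\beta$ and the even ones from an independent sample with parameter $\beta'$. For $\tau>1/2$ and large $\ell_0$, the result is an allowed contamination of either sample.

The independence in (C) cannot be dropped either. Under (A2), $\varepsilon_t$ is the sum of a Gaussian white noise and an independent process. Couple this white noise maximally, at each date, with a small shift of itself. Replacing the dates where the coupling fails then shifts the mean of the whole sample. So outliers that see the data are strictly more harmful here. For i.i.d.\ samples the two kinds are equivalent up to the sample size (Blanc and Valiant \cite{BV}).
\end{remark}

\begin{remark}\rm
We do not claim that the exponent is optimal for $1/2<\alpha<1$ or in Theorem \ref{T2}. The boundary $\alpha=1$ is not treated, nor are short-memory regressors with long-memory errors. The $o(1)$ terms in the proofs decay slowly, and no claim is made for moderate sample sizes.
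\end{remark}

\section{Proofs of Theorems}
We first make two reductions for Theorems \ref{T1} and \ref{T2}.

Call $O$ \emph{regular} if every sub-block contains at most $\tau\ell$ of its points. By (C), this fails with probability at most $ne^{1-\ell/\ell_0}$, which is smaller than any negative power of $n$. We condition on $(O,W)$ with $O$ regular. This does not change the law of the clean data. All $o(1)$ terms are uniform in $(O,W)$.

Let $\xi$ be the process whose excursions are used, namely $\varepsilon$ or one coordinate of $X$. Write $\gamma$ for its covariance, $-\alpha$ for the index of $\gamma$, and $\kappa=\kappa(\alpha)$. We identify a block with the step function $u\mapsto\xi_{\lceil ku\rceil}$ on $(0,1)$, and use the product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_2$ of $L^2(0,1)$. Let $\nu$ be the probability density proportional to $(u(1-u))^{(\alpha-1)/2}$; the same letter denotes the corresponding measure. For a level $A$, put
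\begin{equation}\label{not}
s^2=\Var\langle\nu,\xi\rangle,\qquad N=\langle\nu,\xi\rangle/s,\qquad a=A/s,\qquad p=e^{-a^2/2}.
\end{equation}
By Lemma \ref{L1}, $s^2\sim\mathcal E\gamma(k)=(\log n)^{-\alpha+o(1)}$ for a constant $\mathcal E$.

Fix $\eta\in(0,1/10)$, and call an integer $A$ \emph{admissible} if $|a/\sqrt{\log n}-1|\le2\eta$. There are $O(\log n)$ admissible levels, and each has $n^{-1/2-3\eta}\le p\le n^{-1/2+3\eta}$. By Lemma \ref{L4}, $\hat A$ is admissible with probability $1-O(n^{-c})$. By a union bound, it is enough to treat deterministic admissible levels.

Choose $r'>r$ that still satisfies the hypothesis on $r$ in the theorem. Since $r(\alpha)\le1/4$, we can take $\eta$ so small that, for all admissible levels,
\begin{equation}\label{small}
\max\{p^\kappa,\ (np)^{-1/2},\ n^{-\alpha/2}\}\le n^{-r'}.
\end{equation}

\medskip\noindent
{\bf Proof of Theorem \ref{T1}.}
Fix $b\in\Upsilon$ and put $\delta=\beta-b$. The clean entries of $Y^{(j)}-b$ are $\delta+\xi_t$. Keep the other entries fixed, and let $\varphi_j(\delta)$ be the expectation of $F_A$ as a function of the shift $\delta$. Let $\Sigma_k$ be the covariance matrix of a block. Differentiation of the Gaussian density gives
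$$\varphi_j'(\delta)=\E[F_AZ],\qquad Z=(1,\dots,1)\Sigma_k^{-1}\xi.$$
Since $\Cov(Z,\xi_t)=1$ for every $t$ in the block, $\Cov(Z,N)=1/s$. By Lemma \ref{L5}, $\Var Z\le C/s^2$. Parts (i) and (iii) of Lemma \ref{L2} now show that $\varphi_j'$ is positive and equal to $n^{o(1)}p$, uniformly for bounded $\delta$. Part (ii) gives $|\varphi_j(0)|\le n^{o(1)}p^{1+\kappa}$.

Put $\rho=n^{-r}/2$. If $|\delta|\ge\rho$, then (\ref{small}) and Lemma \ref{L3} give
$$\sign(\delta)\,\E\Psi(b)\ge n^{1-r+o(1)}p,\qquad(\Var\Psi(b))^{1/2}\le n^{1-r'+o(1)}p.$$
By Chebyshev's inequality, $\Psi(b)$ has the sign of $\beta-b$ with probability $1-O(n^{-c})$.

There are $O(\log n)$ dyadic subintervals of $\Upsilon$ that have length at least $\rho$ and meet $[\beta-\rho,\beta+\rho]$. With probability $1-O(n^{-c})$, the sign is correct at all of their midpoints that lie outside $[\beta-\rho,\beta+\rho]$. On this event the current interval of the bisection keeps meeting $[\beta-\rho,\beta+\rho]$ until its length falls below $\rho$. Indeed, when the midpoint lies in that set, both halves meet it. Hence $|\tilde\beta-\beta|\le2\rho$.
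\fin

\noindent
{\bf Proof of Theorem \ref{T2}.}
An index $i$ on $a,p,N,\mathcal E$ refers to the $i$-th coordinate of $X$. Outside an event of probability at most $Cn\exp(-c\log^2n)$, we have $\max_t|\varepsilon_t|\le\log n$ and $\chi_t=1$ for all $t\notin O$. We may therefore replace these $\chi_t$ by $1$ and condition on such a sequence $\varepsilon$. Only $X$ remains random. By (\ref{iv}),
$$\tilde\beta-\beta=\hat M^{-1}H,\qquad H_i=\sum_jF_{ij}c_j,\qquad c_j=\sum_{t\in\text{block }j}\chi_t(Y_t^*-X_t^*\beta).$$
The numbers $c_j$ are not random, and $|c_j|\le Ck\log n$.

Fix $r<r''<r'$. Lemma \ref{L2}(ii) bounds the mean of $H_i$. Lemma \ref{L3}, with exponent $\min_i\theta_i$, bounds its variance. With (\ref{small}) they give, with probability $1-O(n^{-c})$,
\begin{equation}\label{num}
|H_i|\le n^{1-r''}p_i.
\end{equation}
The contribution of the outliers to $\hat M_{ii'}$ has the same form as $H_i$, so it obeys the same bound.

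The clean contribution to $\hat M_{ii'}$ is $\sum_jF_{ij}Z_{i'j}$, where $Z_{i'j}$ is the sum of $X_{ti'}$ over the clean dates of block $j$. Truncation at $k\log n$ shows that $\E|F_{ij}Z_{i'j}|^q\le n^{o(1)}p_i$ for $1\le q\le2$. By Lemma \ref{L3}, the deviation of this sum from its mean also obeys (\ref{num}).

It remains to compute the mean. Let $\phi_j\in[1/2,1]$ be the proportion of clean dates in block $j$, and let $N_i$ refer to that block. By Lemma \ref{L1}(a) and (b),
$$\Var Z_{i'j}\le Ck^2\gamma_{i'}(k),\qquad\Cov(Z_{i'j},N_i)=k\sqrt{\gamma_{i'}(k)}\,\big(G_{ii'}\sqrt{\mathcal E_i}\,\phi_j+o(1)\big).$$
By Lemma \ref{L2}(iii), the mean is $\Lambda_i\sqrt{\gamma_{i'}(k)}\,(G_{ii'}+o(1))$, where
$$\Lambda_i=ka_i\sqrt{\mathcal E_i}\sum_j\phi_j\Pp[F_{ij}\ne0]=n^{1+o(1)}p_i.$$
Since $\gamma_i(k)=n^{o(1)}$, we obtain, with probability $1-O(n^{-c})$,
$$\hat M=\diag(\Lambda_i)\,(G+o(1))\,\diag\big(\sqrt{\gamma_i(k)}\big).$$
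The matrix $G$ is invertible. Hence (\ref{num}) gives $\|\tilde\beta-\beta\|\le n^{-r''+o(1)}\le n^{-r}$ for large $n$.
\fin

\noindent
{\bf Proof of Theorem \ref{T3}.}
Call an interval \emph{pure} if it lies in $(0,t^0]$ or in $(t^0,n]$. The one-phase theorem applies to every pure interval, with the same constants. Applied to the two end intervals with an exponent slightly larger than $r$, it gives the first assertion.

Let $I$ be pure. If $\hat\beta_1$, $\hat\beta_2$ and $\tilde\beta(I)$ all have errors below $\Delta/4$, then $I$ is late exactly when $I\subset(t^0,n]$. We then say that $I$ is correctly classified.

Suppose that the closure of the union of the current list contains $t^0$, and that its pure intervals are correctly classified. Let $(u,u+h]$ be the picked interval. It is late or last, so $t^0\le u+h$. If it has a predecessor, that interval is not late, so $t^0>u-h$. Otherwise $t^0\ge u$. Thus the closure of the union of the kept intervals again contains $t^0$. The first list has this property because $t^0\le n-h_0$.

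Let $h_1$ be the largest power of two not exceeding $x/2$. For a suitable constant in the condition on $x$, we have $h_1^{-r}<\Delta/4$. The first list has $O(\log n)$ intervals. As long as no error has occurred, a later list of intervals of length $h$ is drawn from the at most eight dyadic intervals of that length inside $[t^0-4h,t^0+4h]$. These form a deterministic family. The probability of an error at some length $h\ge h_1$ is therefore at most
$$Ch_0^{-c}\log n+C\sum_{h=h_1,2h_1,\dots}h^{-c}\le Cx^{-c/2}.$$
The unions of the lists are nested. So without such an error, $|\hat t-t^0|\le2h_1\le x$.
\fin

\noindent
{\bf Proof of Corollary \ref{C1}.}
The upper bounds are given by Theorem \ref{T3}. For the lower bounds take $O=\emptyset$. If two mean vectors differ by $\delta$ on an interval of length $h$ and agree elsewhere, Lemma \ref{L5} bounds the Kullback--Leibler divergence by $C\delta^2h^\alpha/L(h)$. When this is at most $1/2$, Pinsker's inequality shows that every test errs with probability at least $1/4$ under one of the two laws.

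For $\beta_1$ or $\beta_2$, take the interval to be the corresponding phase and $\delta=n^{-\alpha/2+o(1)}$. For $t^0$, take $\delta=\Delta$ and two change-points at distance $h=\Delta^{-2/\alpha+o(1)}$.
\fin

\noindent
{\bf Proof of Theorem \ref{T4}.}
{\it Stage 1: weakly dependent blocks.} Let $q$ be a large fixed integer and $g=[\tau q/2]$. Cut $\{1,\dots,n\}$ into cells, each made of a block of $q$ dates followed by a gap of $g$ dates. The last cell may be incomplete. Both contaminations replace all observations in the gaps by $0$.

Standardize each block of $\zeta$ so that its covariance is the identity. Let $c_{ij}$ be the Hilbert--Schmidt norm of the cross-covariance of standardized blocks $i\ne j$. By (S), $c_{ij}\le Cq(g+(|i-j|-1)q)^{-\alpha}$. Since $\alpha>1$,
\begin{equation}\label{weak}
\sup_i\sum_{j\ne i}c_{ij}\le Cq^{1-\alpha},
\end{equation}
with $C$ independent of $q$.

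For a set $B$ of blocks, let $P_B$ be the law of the clean observations in these blocks under the first parameter. Define signed measures $\mu_B$ recursively by
\begin{equation}\label{urs}
P_B=\sum_{\mathcal P\text{ partition of }B}\ \bigotimes_{B'\in\mathcal P}\mu_{B'}.
\end{equation}
Define $P_B'$ and $\mu_B'$ in the same way for the second parameter. Let $\lambda_B$ and $\lambda_B'$ be the positive and negative parts of $\mu_B'-\mu_B$, so that
\begin{equation}\label{equal}
\mu_B+\lambda_B=\mu_B'+\lambda_B'.
\end{equation}

Write $\|\cdot\|$ for the total variation norm. Under either parameter, each clean block is an affine image of the standardized block of $\zeta$. Taking images does not increase the norm. By (\ref{weak}) and Lemma \ref{L6}, we can fix $q$ so that
$$\sup_i\sum_{B\ni i,\ |B|\ge2}e^{|B|}(\|\mu_B\|+\|\mu_B'\|)\le\tau/16.$$
For a single block, $\mu_{\{i\}}$ and $\mu'_{\{i\}}$ are nondegenerate Gaussian laws of bounded dimension. They depend continuously on the coefficients in force at the dates of the block, and these range over a compact set. So we can choose $\delta_0$ with $e\|\mu_{\{i\}}-\mu'_{\{i\}}\|\le\tau/16$ for all $i$. Then
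\begin{equation}\label{act}
\sup_i\sum_{B\ni i}e^{|B|}(\|\lambda_B\|+\|\lambda_B'\|)\le\tau/8.
\end{equation}

{\it Stage 2: the common law.} Let $\Theta=\sum_{\mathcal P}\bigotimes_{B\in\mathcal P}(\mu_B+\lambda_B)$, where $\mathcal P$ runs over the partitions of the set of all blocks. Expanding the products and using (\ref{urs}), we get
$$\Theta=\sum_{\mathcal F}P_{(\cup\mathcal F)^c}\otimes\bigotimes_{B\in\mathcal F}\lambda_B,$$
where $\mathcal F$ runs over the families of disjoint nonempty sets of blocks, including the empty family. Thus $\Theta$ is a nonzero positive measure.

Define a contamination as follows, independently of the clean data. Draw $\mathcal F$ with probability proportional to $\prod_{B\in\mathcal F}\|\lambda_B\|$. For each $B\in\mathcal F$, replace the blocks of $B$ by an independent draw from $\lambda_B/\|\lambda_B\|$. Under the first parameter the observed blocks have law $\Theta/\|\Theta\|$. By (\ref{equal}), the same construction with $\lambda'$ under the second parameter gives the same law.

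{\it Stage 3: condition (C).} Let $I$ be an interval with $|I|\ge6q$. Let $J$ be the set of blocks whose cells meet $I$, so that $|I|/(2q)\le|J|\le|I|/q+2$. The members of $\mathcal F$ that meet $J$ form a given family $\mathcal G$ with probability at most $\prod_{B\in\mathcal G}\|\lambda_B\|$. Hence, by (\ref{act}),
$$\E\exp|J\cap(\cup\mathcal F)|\le\prod_{B\cap J\ne\emptyset}\big(1+e^{|B|}\|\lambda_B\|\big)\le e^{\tau|J|/8}.$$
Except with probability $e^{-\tau|J|/8}\le e^{-\tau|I|/(16q)}$, at most $\tau|J|/4$ blocks of $J$ are replaced. In that case
$$|O\cap I|\le|J|(g+\tau q/4)\le\tfrac34\tau(|I|+2q)\le\tau|I|.$$
This proves (C) with $\ell_0=16q/\tau$, since the bound is trivial for $|I|<6q$. The argument for $\lambda'$ is the same.
\fin

\section{Lemmas}
In Lemmas \ref{L1} and \ref{L2}, $\xi$ is centred stationary Gaussian, its covariance $\gamma$ is regularly varying with index $-\alpha\in(-1,0)$, and the notation is that of (\ref{not}). Put
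$$K(u,u')=|u-u'|^{-\alpha},\qquad K_k(u,u')=\gamma(\lceil ku\rceil-\lceil ku'\rceil)/\gamma(k).$$
The same letters denote the integral operators on $L^2(0,1)$. Thus $\Var\langle h,\xi\rangle=\gamma(k)\langle h,K_kh\rangle$.

\begin{lemma}\label{L1}
(a) $K_k\to K$ in operator norm. Under (A1), the kernel
$\Gamma_{ij}(\lceil ku\rceil-\lceil ku'\rceil)/\sqrt{\gamma_i(k)\gamma_j(k)}$
converges in the same sense to $G_{ij}|u-u'|^{-\theta_i}$.

(b) $K\nu$ is a constant $\mathcal E$, with $1\le\mathcal E\le2/((1-\alpha)(2-\alpha))$, and $K_k\nu\to\mathcal E$ uniformly. In particular $s^2\sim\mathcal E\gamma(k)$.

(c) Uniformly over measurable $D\subset(0,1)$,
$$\Var\langle\one_D\nu,\xi\rangle\le s^2(\nu(D)+o(1)),\qquad\Var\langle(1-2\one_D)\nu,\xi\rangle\le s^2\Big(1-\frac{4\nu(D)\nu(D^c)}{\mathcal E}+o(1)\Big).$$

(d) A set of Lebesgue measure $1/2+o(1)$ has $\nu$-measure at least $1/3-o(1)$.
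\end{lemma}
{\bf Proof of Lemma \ref{L1}.}
Let $1\le q<1/\alpha$ and $\eta>0$. On $|u-u'|\ge\eta$, the uniform convergence theorem for regularly varying functions gives $K_k\to K$ uniformly. By Karamata's theorem, the integrals of $|K_k|^q$ and $K^q$ over $\{u':|u-u'|<\eta\}$ are at most $C\eta^{1-\alpha q}$ for large $k$. Both theorems are in \cite[Section 1.5]{BGT}. Hence
\begin{equation}\label{ker}
\sup_u\int_0^1|K_k(u,u')-K(u,u')|^q\,du'\longrightarrow0.
\end{equation}
The case $q=1$ and Schur's test give the first part of (a). For the second part, repeat the argument with the regularly varying function $\sqrt{\gamma_i\gamma_j}$. As a norm limit of the $K_k$, the operator $K$ is compact and nonnegative definite.

The constancy of $K\nu$ is the classical formula for the Riesz equilibrium measure of an interval \cite[Chapter II]{Landkof}. We have $\mathcal E\ge1$ because $K(u,u')\ge1$. Also
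$$0\le\langle1-\nu,K(1-\nu)\rangle=\frac2{(1-\alpha)(2-\alpha)}-\mathcal E.$$
If $2/(1+\alpha)<q<1/\alpha$, then $\nu\in L^{q/(q-1)}$. So (\ref{ker}) and H\"older's inequality give the uniform convergence in (b).

Since $\nu\in L^2$, part (a) lets us replace $K_k$ by $K$ in (c). Then $\langle\one_D\nu,K\one_D\nu\rangle\le\langle\one_D\nu,K\nu\rangle=\mathcal E\nu(D)$. The second quadratic form equals $\mathcal E-4\langle\one_D\nu,K\one_{D^c}\nu\rangle$, which is at most $\mathcal E-4\nu(D)\nu(D^c)$.

Among sets of Lebesgue measure $1/2$, the interval $[1/4,3/4]$ has the least $\nu$-measure. It has measure $1/3$ under the arcsine law. The density of $\nu$ with respect to that law is proportional to $(u(1-u))^{\alpha/2}$, which is larger on this interval than outside it. This proves (d).
\fin

The next lemma contains the cancellation of the outliers.

\begin{lemma}\label{L2}
Let $\tau<1/2$ and let $O$ be regular. In one block put $y_t=\delta+\xi_t$ for $t\notin O$ and $y_t=w_t$ for $t\in O$, with $O$ and $w$ deterministic. Put $P_A=\Pp[T(y)\ge A]$. The following hold uniformly over $O$, $w$, bounded $\delta$ and $1/2\le a^2/\log n\le2$.

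(i) $P_A=n^{o(1)}p$.

(ii) If $\delta=0$, then $|\E F_A(y)|\le n^{o(1)}p^{1+\kappa}$.

(iii) Uniformly over centred variables $Z$ that are jointly Gaussian with $\xi$,
$$\E[F_A(y)Z]=P_A\,a\,\big(\Cov(Z,N)+o(1)\sqrt{\Var Z}\big).$$
\end{lemma}
{\bf Proof of Lemma \ref{L2}.}
Note that $A^2=(\log n)^{1-\alpha+o(1)}\to\infty$ and $2^R=n^{o(1)}$.

{\it Stage 1: the signs of the sub-blocks.} Let $\Pi$ be the orthogonal projection on functions that are constant on sub-blocks. The variable $\|\xi-\Pi\xi\|_2$ has mean at most $\sqrt{\gamma(0)}=o(A)$. As a function of a standard Gaussian vector, its squared Lipschitz constant is
$$\gamma(k)\,\|(\mathrm{Id}-\Pi)K_k(\mathrm{Id}-\Pi)\|=o(s^2),$$
because $K_k\to K$, $K$ is compact and $R\to\infty$. By Gaussian concentration, there is $\eta_n\to0$ such that the event
$$\Omega=\{\|\xi-\Pi\xi\|_2\le\eta_nA\}$$
fails with probability smaller than any negative power of $n$.

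Let $\bar\xi_i$ and $e_i^2$ be the empirical mean and variance of $\xi$ over all dates of $I_i$. Put $b_i=(1/2-\tau)^{-1/2}e_i+|\delta|$. On $\Omega$,
\begin{equation}\label{bb}
R^{-1}\sum_ib_i^2=o(A^2).
\end{equation}
By Chebyshev's inequality and the regularity of $O$, more than half of the dates of $I_i$ are clean and satisfy $|y_t-\bar\xi_i|\le b_i$. So the median of $y$ on $I_i$ is within $b_i$ of $\bar\xi_i$, and the median of $|y|$ is within $b_i$ of $|\bar\xi_i|$. On $\{T\ge A\}$ this gives $|\bar\xi_i|\ge A-b_i$, and therefore
\begin{equation}\label{sg}
\sigma_i(y)\bar\xi_i\ge A-3b_i,\qquad\sigma_i(y)=\sign(\bar\xi_i)\ \text{ whenever }b_i<A/2.
\end{equation}

Regard $\sigma(y)$ as a step function. By (\ref{bb}), (\ref{sg}) and the Cauchy--Schwarz inequality, $\langle\sigma(y)\nu,\xi\rangle\ge(1-o(1))A$ on $\Omega\cap\{T\ge A\}$. Fix a pattern $\sigma\in\{-1,1\}^R$ and put $\nu_\pm=\nu(\sigma=\pm1)$. Lemma \ref{L1}(c) and the Gaussian tail bound show that, for each fixed $z\in[0,1)$,
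\begin{equation}\label{pat}
4\nu_+\nu_-/\mathcal E\ge z-o(1)\quad\Longrightarrow\quad\Pp[\Omega,\ T\ge A,\ \sigma(y)=\sigma]\le n^{o(1)}p^{1/(1-z)}.
\end{equation}

{\it Stage 2: proof of (i).} Summing (\ref{pat}) with $z=0$ over all patterns gives the upper bound. For the lower bound write $\xi_t=N\Cov(\xi_t,N)+\xi_t'$, where $\xi'$ is independent of $N$. By Lemma \ref{L1}(b), $\Cov(\xi_t,N)=(1+o(1))s$ uniformly in $t$.

Fix $\eta>0$. Since $\Var\xi'_t\le\gamma(0)$ and $A^2/\log k\to\infty$, we have $\max_t|\xi_t'|\le\eta A/2$ with probability tending to one. If also $N\ge(1+\eta)a$, then every clean $y_t$ exceeds $A$ for large $n$, so $T\ge A$. Hence $P_A\ge\frac12\Pp[N\ge(1+\eta)a]$. As $\eta$ is arbitrary, (i) follows.

{\it Stage 3: proof of (ii).} Let $y^-$ be the block obtained by replacing $\xi$ by $-\xi$ and keeping $w$. It has the same law as $y$. Since $\delta=0$, we have $|y_t^-|=|y_t|$ at every date, so $T(y^-)=T(y)$ exactly. Therefore
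$$|\E F_A(y)|=\tfrac12\big|\E[F_A(y)+F_A(y^-)]\big|\le\Pp[T(y)\ge A,\ V(y)=V(y^-)].$$

The numbers $b_i$ are the same for $y$ and $y^-$. On $\Omega\cap\{T\ge A\}$, (\ref{bb}) and (\ref{sg}) give $\sigma_i(y^-)=-\sigma_i(y)$ for all but $o(R)$ indices. So $V(y)=V(y^-)$ forces $\sum_i\sigma_i(y)=o(R)$. By Lemma \ref{L1}(d), such a pattern has $4\nu_+\nu_-\ge8/9-o(1)$. By Lemma \ref{L1}(b), (\ref{pat}) applies with $z=\frac49(1-\alpha)(2-\alpha)$. For this value $1/(1-z)=1+\kappa$. Summing over patterns proves (ii).

{\it Stage 4: proof of (iii).} Call an event \emph{negligible} if its probability is $O(n^{-c}p)$. Fix a small $\eta>0$. By (\ref{pat}), the part of $\{T\ge A\}$ on which $\min(\nu_+,\nu_-)\ge\eta$ is negligible. The density $\nu$ is bounded below. So on the remaining part the sign with the larger $\nu$-measure is $V$, and $\sigma(y)=V(1-2\one_D)$ with $\nu(D)<\eta$. Thus
$$sVN=\langle\sigma(y)\nu,\xi\rangle+2V\langle\one_D\nu,\xi\rangle.$$
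By Lemma \ref{L1}(c), the probability that $|\langle\one_D\nu,\xi\rangle|>2\sqrt\eta A$ for some union $D$ of sub-blocks with $\nu(D)<\eta$ is at most $n^{o(1)}p^4$. Hence $VN\ge(1-5\sqrt\eta)a$ on $\{T\ge A\}$, outside a negligible event. After renaming $\eta$, we have shown that
$$\{T\ge A,\ VN<(1-\eta)a\}\quad\text{is negligible for every small }\eta>0.$$

Now let $\Var Z=1$ and write $Z=\Cov(Z,N)N+Z'$, with $Z'$ independent of $N$. Each of the events
$$\{|N|>(1+\eta)a\},\qquad\{|N|\ge(1-\eta)a,\ |Z'|>2\sqrt\eta\,a\}$$
has probability at most $4\exp(-(1+\eta)^2a^2/2)$, and so is negligible. Therefore, on $\{T\ge A\}$ and outside a negligible event,
$$|F_AZ-a\Cov(Z,N)|\le(\eta+2\sqrt\eta)a.$$
The integral of $|Z|+a$ over a negligible event is $o(P_A)$, as is seen by truncating $Z$ at $\log n$ and using (i). Since $\eta$ is arbitrary, (iii) follows.
\fin

\begin{lemma}\label{L3}
Let a stationary Gaussian vector process have spectral density matrix bounded below by a positive multiple of the identity, and covariances bounded in absolute value by $|t|^{-\alpha+o(1)}$, with $0<\alpha<1$. Let $U_j$ be a function of its $j$-th block with $\E|U_j|^q\le n^{o(1)}p$, uniformly in $j$ and $q\in[1,2]$, where $1/n\le p\le1$. Then
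$$\Var\sum_jU_j\le n^{o(1)}(np+n^{2-\alpha}p^2).$$
\end{lemma}
{\bf Proof of Lemma \ref{L3}.}
Standardize blocks $j\ne j'$. Their cross-covariance has operator norm $\varrho\le Ck|j-j'|^{-\alpha+o(1)}$. Put $\varrho_0=1/\log n$. For each $j$, only $n^{o(1)}$ indices $j'$ have $\varrho>\varrho_0$. These pairs and the diagonal contribute at most $n^{1+o(1)}p$, by the Cauchy--Schwarz inequality.

For the other pairs, let $U_j^{(m)}$ be the Hermite component of $U_j$ of degree $m$. We use two standard facts \cite[Chapters 4 and 5]{Janson}. Components of different degrees are uncorrelated, and those of degree $m$ have correlation at most $\varrho^m$ in absolute value. Nelson's hypercontractive inequality states that $\sum_m\varrho_0^m\|U^{(m)}\|_{L^2}^2\le\|U\|_{L^{1+\varrho_0}}^2$. Hence
$$|\Cov(U_j,U_{j'})|\le\sum_{m\ge1}\varrho^m\|U_j^{(m)}\|_{L^2}\|U_{j'}^{(m)}\|_{L^2}\le\frac\varrho{\varrho_0}\|U_j\|_{L^{1+\varrho_0}}\|U_{j'}\|_{L^{1+\varrho_0}}\le n^{o(1)}\varrho p^2.$$
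The last step uses $p^{-\varrho_0}\le e$. Summing over the pairs gives the result.
\fin

\begin{lemma}\label{L4}
In the setting of Theorem \ref{T1} or \ref{T2}, condition on $(O,W)$ with $O$ regular. For fixed $\eta\in(0,1/10)$, each observed level $\hat A$ is admissible with probability $1-O(n^{-c})$.
\end{lemma}
{\bf Proof of Lemma \ref{L4}.}
Put $A_\pm=(1\pm\eta)s\sqrt{\log n}$. By Lemma \ref{L2}(i), the number of blocks with $T\ge A_\pm$ has mean $n^{1-(1\pm\eta)^2/2+o(1)}$. For $A_+$, Markov's inequality shows that this number is below $\sqrt n$ with probability $1-O(n^{-c})$. For $A_-$, Lemma \ref{L3} and Chebyshev's inequality show that it exceeds $\lceil\sqrt n\rceil$ with the same probability. Then $A_--1\le\hat A\le A_+$. This proves the lemma, since $s\sqrt{\log n}\to\infty$.
\fin

\begin{lemma}\label{L5}
Assume (A2). Let $\Sigma$ be the covariance matrix of any number of consecutive errors, and let $v$ be the indicator vector of an interval of length $h$ among them. Then $v^T\Sigma^{-1}v\le Ch^\alpha/L(h)$.
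\end{lemma}
{\bf Proof of Lemma \ref{L5}.}
Write $\hat v(\omega)=\sum_tv_te^{it\omega}$. By Parseval's identity and the Cauchy--Schwarz inequality, $(x^Tv)^2\le C(x^T\Sigma x)\int|\hat v|^2/f$ for every vector $x$. Taking $x=\Sigma^{-1}v$ gives
$$v^T\Sigma^{-1}v\le C\int\min(h^2,\omega^{-2})\frac{|\omega|^{1-\alpha}}{L(1/|\omega|)}\,d\omega.$$
Split the integral at $|\omega|=1/h$. By Karamata's theorem each part is $O(h^\alpha/L(h))$.
\fin

The last lemma does not depend on the dimension of the blocks. This is what allows Theorem \ref{T4} to reach every $\alpha>1$.

\begin{lemma}\label{L6}
Let finitely many jointly Gaussian vectors each be centred with identity covariance. Let $C_{ij}$ be their cross-covariances, $c_{ij}$ the Hilbert--Schmidt norm of $C_{ij}$, and $\eta=\sup_i\sum_{j\ne i}c_{ij}$. Define $\mu_B$ from their laws by (\ref{urs}). There are absolute constants $\eta_0$ and $C_0$ such that, for $\eta\le\eta_0$,
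$$\sup_i\sum_{B\ni i,\ |B|\ge2}e^{|B|}\|\mu_B\|\le C_0\eta.$$
\end{lemma}
{\bf Proof of Lemma \ref{L6}.}
The characteristic function of $P_B$ is
$$\prod_{i\in B}e^{-\|\omega_i\|^2/2}\ \sum_m\prod_{i<j}\frac{(-\omega_i^TC_{ij}\omega_j)^{m_{ij}}}{m_{ij}!},$$
where $m=(m_{ij})$ runs over the multigraphs on $B$. Each term factorizes over the connected components of $m$. So the Fourier transform of $\mu_B$ is the same expression with $m$ restricted to connected multigraphs.

Let $\Phi$ be the standard Gaussian density on the product space. The term indexed by $m$ is the Fourier transform of $\prod_{i<j}[(\nabla_i^TC_{ij}\nabla_j)^{m_{ij}}/m_{ij}!]\,\Phi$. This function equals $\Phi$ times a contraction of $\bigotimes_{i<j}(C_{ij}^{\otimes m_{ij}}/m_{ij}!)$ with Hermite tensors of degrees $d_i=\sum_jm_{ij}$. By orthogonality of the Hermite polynomials, such a contraction has $L^2(\Phi)$ norm at most $\prod_i\sqrt{d_i!}$ times the Hilbert--Schmidt norm of the contracted tensor. Hence
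$$\|\mu_B\|\le\sum_{m\text{ connected}}\ \prod_i\sqrt{d_i!}\ \prod_{i<j}\frac{c_{ij}^{m_{ij}}}{m_{ij}!}.$$

Let $x_i$ be independent with density $xe^{-x^2/2}$ on $(0,\infty)$. The duplication formula for Euler's Gamma function gives $\E x_i^d=2^{d/2}\Gamma(1+d/2)\ge\sqrt{d!}$. Summing over the multiplicities of the edges, we obtain
$$\|\mu_B\|\le\E\sum_{\mathcal G}\prod_{ij\in\mathcal G}(e^{c_{ij}x_ix_j}-1)\le\E\Big[e^{\sum_{i<j}c_{ij}x_ix_j}\sum_{\mathcal T}\prod_{ij\in\mathcal T}c_{ij}x_ix_j\Big].$$
Here $\mathcal G$ runs over connected graphs on $B$ and $\mathcal T$ over trees on $B$. We used that every connected graph contains a spanning tree, and that $e^z-1\le ze^z$ for $z\ge0$.

If $\eta\le1/2$, then $\sum_{i<j}c_{ij}x_ix_j\le\frac14\sum_ix_i^2$. Put $C_1=\E\exp(x_1+x_1^2/4)<\infty$. Since $x^d\le d!\,e^x$,
$$\|\mu_B\|\le C_1^{|B|}\sum_{\mathcal T}\prod_{ij\in\mathcal T}c_{ij}\prod_{i\in B}d_i(\mathcal T)!,$$
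where $d_i(\mathcal T)$ is the degree of $i$ in $\mathcal T$.

Now sum over the sets $B\ni i$ of size $v\ge2$. Each has $(v-1)!$ labellings by $\{1,\dots,v\}$ that give $i$ the label $1$. For a fixed labelled tree, summing $\prod c_{ij}$ over the positions of the other vertices, from the leaves inwards, gives at most $\eta^{v-1}$. There are $(v-2)!/\prod_l(d_l-1)!$ labelled trees with degrees $(d_l)$. There are at most $4^v$ degree sequences, and $\prod_ld_l\le2^v$ because the mean degree is below $2$. Therefore
$$\sum_{B\ni i,\ |B|=v}\|\mu_B\|\le(8C_1)^v\eta^{v-1}.$$
Multiplying by $e^v$ and summing over $v\ge2$ proves the lemma, with $\eta_0=1/(16eC_1)$.
\fin

\begin{thebibliography}{00}
\bibitem{AMS} R.J. Adler, E. Moldavskaya, G. Samorodnitsky, On the existence of paths between points in high level excursion sets of Gaussian random fields, Annals of Probability 42 (2014) 1020--1053.
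\bibitem{Beran} J. Beran, M estimators of location for Gaussian and related processes with slowly decaying serial correlations, Journal of the American Statistical Association 86 (1991) 704--708.
\bibitem{Betken} A. Betken, Change point estimation based on Wilcoxon tests in the presence of long-range dependence, Electronic Journal of Statistics 11 (2017) 3633--3672.
\bibitem{BGT} N.H. Bingham, C.M. Goldie, J.L. Teugels, Regular Variation, Cambridge University Press, 1987.
\bibitem{BV} G. Blanc, G. Valiant, Adaptive and oblivious statistical adversaries are equivalent, arXiv:2410.13548.
\bibitem{Brydges} D.C. Brydges, A short course on cluster expansions, in: Critical Phenomena, Random Systems, Gauge Theories (Les Houches 1984), North-Holland, 1986, pp.\ 129--183.
\bibitem{CGR} M. Chen, C. Gao, Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model, Annals of Statistics 46 (2018) 1932--1960.
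\bibitem{Ciuperca} G. Ciuperca, The S-estimator in change-point random model with long memory, arXiv:0906.1710.
\bibitem{DGKPX} I. Diakonikolas, C. Gao, D.M. Kane, A. Pensia, D. Xie, Robust regression with adaptive contamination in response: optimal rates and computational barriers, arXiv:2604.04228.
\bibitem{Dyson} F.J. Dyson, Existence of a phase-transition in a one-dimensional Ising ferromagnet, Communications in Mathematical Physics 12 (1969) 91--107.
\bibitem{FFM} N. Feldheim, O. Feldheim, S. Muirhead, Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin, arXiv:2605.20587.
\bibitem{GCR} E. Gassiat, A. Cleynen, S. Robin, Inference in finite state space non parametric hidden Markov models and applications, Statistics and Computing 26 (2016) 61--71.
\bibitem{HK} L. Horv\'ath, P. Kokoszka, The effect of long-range dependence on change-point estimators, Journal of Statistical Planning and Inference 64 (1997) 57--81.
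\bibitem{Huber} P.J. Huber, Robust estimation of a location parameter, Annals of Mathematical Statistics 35 (1964) 73--101.
\bibitem{Janson} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.
\bibitem{Landkof} N.S. Landkof, Foundations of Modern Potential Theory, Springer, 1972.
\bibitem{LY} M. Li, Y. Yu, Adversarially robust change point detection, arXiv:2105.10417.
\bibitem{MY} R.D. Martin, V.J. Yohai, Influence functionals for time series, Annals of Statistics 14 (1986) 781--818.
\bibitem{MYZ} R.D. Martin, V.J. Yohai, R.H. Zamar, Min-max bias robust regression, Annals of Statistics 17 (1989) 1608--1630.
\bibitem{RY} P.J. Rousseeuw, V.J. Yohai, Robust regression by means of S-estimators, in: Robust and Nonlinear Time Series Analysis, Lecture Notes in Statistics 26, Springer, 1984, pp.\ 256--272.
\bibitem{Wald} A. Wald, The fitting of straight lines if both variables are subject to error, Annals of Mathematical Statistics 11 (1940) 284--300.
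\end{thebibliography}
\end{document}
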